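# A short proof for the minimal set of Ingleton inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ingleton-LP bound for linear network codes is computed over the cone defined by all Ingleton inequalities on subsets of an $n$-element set. Guillé, Chan and Grant identified the unique minimal set of these inequalities, using brute-force verification for $n\le5$ and induction for larger $n$. We give a short proof for every $n$ that needs neither. For each member of the set, we construct a function that violates it and no other Ingleton inequality. The argument also shows that each member defines a facet of the cone generated by rank functions of subspaces over any given field.

## I. Introduction

In network coding [1], outer bounds on the capacity region can be obtained by linear programming over the basic (Shannon-type) inequalities [2]. When the code is linear, joint entropies are proportional to dimensions of subspaces, so they also satisfy the Ingleton inequality [3]. Adding all instances of this inequality gives the Ingleton-LP bound [4].

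On $n$ variables there are $16^n$ ways to choose an instance, and most are redundant. Guillé, Chan and Grant [5, Theorem 3] showed that an explicit set $\Delta$ of about $6^n/4$ instances is the unique minimal set implying them all. Their proof checks $n\le5$ by brute force. For larger $n$ it combines Farkas' lemma, the known irredundancy of the elemental basic inequalities, a series of projections, and an induction with two sub-cases. A journal version appeared as [6]. We have not consulted it, and our comparisons refer to [5].

For small $n$ more is known. The cone generated by rank functions of subspaces was determined for $n=4$ in [7], [8], and by computer for $n=5$ in [9]. The work closest in method to ours is that of Kinser [10, Section 3.3]. He proved that his own inequalities define facets by showing that uniform matroids with loops span their hyperplanes.

We apply this standard facet criterion to $\Delta$, working in the basis of rank-one functions. This basis underlies Yeung's $I$-measure [11], and rank-one functions were recently used to prove irredundancy of Shannon-type inequalities for regenerating codes [12]. Every Ingleton term takes only the values $0$ and $1$ on this basis. The task is then to show that a certain set function is constant on the sets where the value is $1$. Two identities do this, whatever the sizes of the subsets involved.

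The main result is Theorem 2 in Section III, and it is proved in Section IV. We also reprove the auxiliary facts that we need, so the paper is self-contained.

## II. Entropy and Rank Functions

Fix $n\ge1$ and $\mathcal N=\{1,\dots,n\}$. Let $\mathcal F_n$ be the space of real functions $h$ on the subsets of $\mathcal N$ with $h(\emptyset)=0$. It has dimension $2^n-1$. As in [5], we write unions by juxtaposition, write $i$ for $\{i\}$, and put

$$h(\alpha|\gamma)=h(\alpha\gamma)-h(\gamma),\qquad I_h(\alpha;\beta|\gamma)=h(\alpha|\gamma)-h(\alpha|\beta\gamma).$$

The *basic inequalities* say that these two quantities are nonnegative. We omit $\gamma$ when it is empty.

Given subspaces $U_1,\dots,U_n$ of a finite-dimensional vector space, their *rank function* is $h(\alpha)=\dim\sum_{i\in\alpha}U_i$. We need three kinds.

**Definition 1 (Test functions).** Let $T\subseteq\mathcal N$, and let $A,B,C,D\subseteq\mathcal N$ be disjoint and possibly empty. The *test functions* are

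$$
\begin{aligned}
r_T(\alpha)&=1\text{ if }\alpha\text{ meets }T,\text{ and }0\text{ otherwise},\\
u_{A,B,C}&=\min\{2,\ r_A+r_B+r_C\},\\
v_{A,B,C,D}&=\min\{3,\ r_A+r_B+r_C+r_D\}.
\end{aligned}
$$

There are finitely many test functions, and each is a rank function over every field. For $r_T$, give all elements of $T$ the same line. For $u$, give the elements of $A,B,C$ the lines spanned by $e_1,\ e_2,\ e_1+e_2$ respectively. For $v$, use $e_1,\ e_2,\ e_3,\ e_1+e_2+e_3$. All remaining elements get the zero subspace. Over $\mathbb F_2$, these are the entropy functions of copies of one bit, of two independent bits and their sum, and of three independent bits and their sum.

**Lemma 1.** The functions $r_T$ span $\mathcal F_n$, and

$$u_{A,B,C}=r_{AB}+r_{AC}+r_{BC}-r_{ABC},\tag{1}$$

$$
\begin{aligned}
v_{A,B,C,D}={}&r_{AB}+r_{AC}+r_{AD}+r_{BC}+r_{BD}+r_{CD}\\
&-r_{ABC}-r_{ABD}-r_{ACD}-r_{BCD}+r_{ABCD}.
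\end{aligned}\tag{2}
$$

*Proof.* For nonempty $\gamma$, the function $r_{\mathcal N}-r_{\mathcal N\setminus\gamma}$ is the indicator of the nonempty subsets of $\gamma$. These indicators are unitriangular with respect to inclusion, so they span $\mathcal F_n$.

Evaluate the identities at a set that meets exactly $m$ of the disjoint sets. For $m=0,1,2,3$, the right side of (1) is $0,\ 2-1,\ 3-1,\ 3-1$. For $m=0,1,2,3,4$, the right side of (2) is $0,\ 3-3+1,\ 5-4+1,\ 6-4+1,\ 6-4+1$. These values are $\min\{2,m\}$ and $\min\{3,m\}$. ∎

## III. Ingleton Inequalities: Reduction and the Minimal Set

**Definition 2 (Ingleton term).** For arbitrary subsets $\alpha_1,\dots,\alpha_4$ of $\mathcal N$, let

$$
\begin{aligned}
J(h;\alpha_1,\alpha_2,\alpha_3,\alpha_4)={}&h(\alpha_1\alpha_2)+h(\alpha_1\alpha_3)+h(\alpha_1\alpha_4)+h(\alpha_2\alpha_3)+h(\alpha_2\alpha_4)\\
&-h(\alpha_1)-h(\alpha_2)-h(\alpha_3\alpha_4)-h(\alpha_1\alpha_2\alpha_3)-h(\alpha_1\alpha_2\alpha_4).
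\end{aligned}
$$

The corresponding *Ingleton inequality* is $J\ge0$. The cone $\Gamma^{\rm In}$ consists of the $h\in\mathcal F_n$ that satisfy all Ingleton inequalities.

We identify an inequality $F\ge0$ with the linear form $F$ on $\mathcal F_n$. Choices of subsets that give the same form count as one inequality.

Write $J(h;\delta_1,\delta_2,\delta_3,\delta_4|\beta)$ for $J(h;\delta_1\beta,\delta_2\beta,\delta_3\beta,\delta_4\beta)$. Expanding both sides shows that, for arbitrary subsets,

$$
\begin{aligned}
J(h;\delta_1,\delta_2,\delta_3,\delta_4|\beta)={}&I_h(\delta_1;\delta_2|\delta_3\beta)+I_h(\delta_1;\delta_2|\delta_4\beta)\\
&+I_h(\delta_3;\delta_4|\beta)-I_h(\delta_1;\delta_2|\beta).
\end{aligned}\tag{3}
$$

**Property 1 (Ingleton [3]).** Every rank function, and hence every test function, lies in $\Gamma^{\rm In}$.

*Proof.* We recall the usual intersection argument (cf. [8]). Let $V_k=\sum_{i\in\alpha_k}U_i$ and $W=V_1\cap V_2$. For $k=3,4$, let $W_k=W\cap V_k$. Since $(V_1+V_k)\cap(V_2+V_k)$ contains $W+V_k$,

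$$I_h(\alpha_1;\alpha_2|\alpha_k)\ge\dim(W+V_k)-\dim V_k=\dim W-\dim W_k.$$

Also

$$I_h(\alpha_3;\alpha_4)\ge\dim(W_3\cap W_4)\ge\dim W_3+\dim W_4-\dim W.$$

The three lower bounds add up to $\dim W=I_h(\alpha_1;\alpha_2)$. Now use (3) with $\beta=\emptyset$. ∎

The *pattern* of a set $T$ with respect to $\alpha_1,\dots,\alpha_4$ is the set of indices $k$ such that $T$ meets $\alpha_k$. We write it as a string of digits.

**Property 2 (Values on rank-one functions).** $J(r_T;\alpha_1,\dots,\alpha_4)$ equals $1$ if the pattern of $T$ is one of

$$12,\quad 34,\quad 134,\quad 234,\tag{4}$$

and equals $0$ otherwise.

*Proof.* The quantity $I_{r_T}(\alpha;\alpha'|\gamma)$ is $1$ if $T$ meets both $\alpha$ and $\alpha'$ and misses $\gamma$, and is $0$ otherwise. With $\beta=\emptyset$, the four informations in (3) are therefore the indicators of the pattern lists

$$\{12,124\},\quad\{12,123\},\quad\{34,134,234,1234\},\quad\{12,123,124,1234\}.$$

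Add the first three and subtract the fourth. ∎

The set introduced in [5] is $\Delta=\Delta_0\cup\Delta_1\cup\Delta_2$, where

- $\Delta_0$ consists of the terms $J(h;\delta_1,\delta_2,\delta_3,\delta_4|\beta)$ with $\delta_1,\dots,\delta_4,\beta$ disjoint and $\delta_1,\dots,\delta_4$ nonempty;
- $\Delta_1$ consists of the terms $J(h;i,j,\emptyset,\mu)=I_h(i;j|\mu)$ with $i\ne j$ and $\mu\subseteq\mathcal N\setminus\{i,j\}$;
- $\Delta_2$ consists of the terms $J(h;i,i,\emptyset,\mathcal N\setminus i)=h(i|\mathcal N\setminus i)$ with $i\in\mathcal N$.

The next theorem is [5, Theorem 2]. We use the same reduction, with one estimate in place of the case-by-case identities given there.

**Theorem 1.** A function $h\in\mathcal F_n$ that satisfies $\Delta$ lies in $\Gamma^{\rm In}$.

*Proof.* By $\Delta_1$, the quantity $h(x|\gamma)$ is nonincreasing in $\gamma\subseteq\mathcal N\setminus x$. By $\Delta_2$, it is then nonnegative. It is zero when $x\in\gamma$, so it is nonnegative and nonincreasing over all $\gamma$. By the chain rule the same holds for $h(\alpha|\gamma)$, so $h$ satisfies the basic inequalities.

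Suppose that $x$ lies in at least two of $\alpha_1,\dots,\alpha_4$, and add it to all four. Each value $h(\sigma)$ in Definition 2 increases by $h(x|\sigma)\ge0$. At most one of the five sets $\sigma$ with a plus sign misses $x$. Such a set contains $\alpha_k$ for some $k\in\{1,2\}$, so its increase is at most that of the subtracted value $h(\alpha_k)$. Hence $J$ does not increase.

Doing this for every such $x$ leaves a term $J(h;\delta_1,\dots,\delta_4|\beta)$ whose five sets are disjoint. If all $\delta_k$ are nonempty, this term belongs to $\Delta_0$. If $\delta_1$ or $\delta_2$ is empty, the subtracted information in (3) is zero. If $\delta_3$ or $\delta_4$ is empty, it cancels. In every case the term is nonnegative. ∎

We can now state the main result. Its last sentence is [5, Theorem 3].

**Theorem 2.** For every $n\ge1$ and every $F\in\Delta$, there is a function $h_F\in\mathcal F_n$ with $F(h_F)=-1$ that satisfies every Ingleton inequality other than $F$. Therefore each member of $\Delta$ is independent of the rest, and $\Delta$ is the unique minimal set of Ingleton inequalities defining $\Gamma^{\rm In}$.

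## IV. Proof of Theorem 2

Fix $F\in\Delta$ and let $\mathcal S=\{T:F(r_T)=1\}$. By Property 2, $F(r_T)=0$ for $T\notin\mathcal S$. The explicit descriptions below show that $\mathcal S$ is nonempty.

**Proposition 1.** Let $L$ be a linear form on $\mathcal F_n$ that vanishes at every test function at which $F$ vanishes. Then $L$ is a scalar multiple of $F$.

*Proof.* Put $\ell(T)=L(r_T)$. By hypothesis, $\ell$ is zero outside $\mathcal S$. Since the $r_T$ span $\mathcal F_n$, it suffices to show that $\ell$ is constant on $\mathcal S$.

We use the following rule for disjoint sets $P,Q,E$:

$$PQ,\,PQE\in\mathcal S\ \text{ and }\ PE,\,QE\notin\mathcal S\quad\Longrightarrow\quad\ell(PQE)=\ell(PQ).\tag{5}$$

Indeed, (1) gives $F(u_{P,Q,E})=1-1=0$. Hence $0=L(u_{P,Q,E})=\ell(PQ)-\ell(PQE)$.

### Case A. $F$ is in $\Delta_2$

For $F=h(i|\mathcal N\setminus i)$, the only member of $\mathcal S$ is $\{i\}$, so $\ell$ is constant on $\mathcal S$.

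### Case B. $F$ is in $\Delta_1$

For $F=I_h(i;j|\mu)$, the members of $\mathcal S$ are the sets that contain $i$ and $j$ and miss $\mu$. For any such $T$, rule (5) with $P=\{i\}$, $Q=\{j\}$ and $E=T\setminus\{i,j\}$ gives $\ell(T)=\ell(\{i,j\})$.

### Case C. $F$ is in $\Delta_0$

Let $F=J(h;\delta_1,\dots,\delta_4|\beta)$. A set that meets $\beta$ meets all four sets $\delta_k\beta$, so it is not in $\mathcal S$. Thus $\mathcal S$ consists of the sets that miss $\beta$ and whose pattern with respect to $\delta_1,\dots,\delta_4$ appears in (4).

Given $T\in\mathcal S$, put

$$(P,Q)=\begin{cases}(T\cap\delta_1,\ T\cap\delta_2)&\text{if $T$ has pattern }12,\\ (T\cap\delta_3,\ T\cap\delta_4)&\text{otherwise,}\end{cases}$$

and let $E=T\setminus PQ$. Then $PQ\in\mathcal S$. The patterns of $PE$ and $QE$ are among $1,2,3,4,13,14,23,24$, so neither set is in $\mathcal S$. Rule (5) gives

$$\ell(T)=\ell(PQ).\tag{6}$$

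Now take any nonempty $A\subseteq\delta_1$, $B\subseteq\delta_2$, $C\subseteq\delta_3$ and $D\subseteq\delta_4$. Of the eleven sets in (2), exactly $AB$, $CD$, $ACD$ and $BCD$ lie in $\mathcal S$. Hence $F(v_{A,B,C,D})=1+1-1-1=0$, and so

$$0=L(v_{A,B,C,D})=\ell(AB)+\ell(CD)-\ell(ACD)-\ell(BCD).$$

By (6), $\ell(ACD)=\ell(BCD)=\ell(CD)$. It follows that $\ell(AB)=\ell(CD)$. The pairs $(A,B)$ and $(C,D)$ were chosen independently, so all values $\ell(AB)$ and $\ell(CD)$ equal one constant. By (6), $\ell$ equals this constant throughout $\mathcal S$. ∎

*Proof of Theorem 2.* Let $g$ be the sum of all test functions at which $F$ vanishes. Choose $T\in\mathcal S$ and put

$$h_F=g-r_T.$$

Then $F(h_F)=-1$.

Let $L\ne F$ be any Ingleton term. By Property 1, $L$ takes nonnegative integer values on test functions. By Property 2, $L(r_T)\in\{0,1\}$. If $L(g)\ge1$, then $L(h_F)\ge0$. Otherwise $L$ vanishes at every summand of $g$, so $L=cF$ by Proposition 1. Here $c=L(r_T)\in\{0,1\}$ and $c\ne1$, so $L$ is the zero form. In both cases $L(h_F)\ge0$.

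A set of Ingleton inequalities that omits $F$ is therefore satisfied by $h_F\notin\Gamma^{\rm In}$. So every set of Ingleton inequalities defining $\Gamma^{\rm In}$ contains $\Delta$. By Theorem 1, $\Delta$ itself defines $\Gamma^{\rm In}$. ∎

The same proposition gives a stronger statement. It applies to $\Gamma^{\rm In}$ itself and to the cone generated by the rank functions over any given field.

**Corollary 1.** Let $K\subseteq\Gamma^{\rm In}$ be a convex cone containing the test functions, and let $F\in\Delta$. Then $K$ has dimension $2^n-1$, and $F$ defines a facet of $K$, meaning that $K\cap\{F=0\}$ has dimension $2^n-2$. If $K$ is defined by finitely many homogeneous linear inequalities, one of them is a positive multiple of $F$.

*Proof.* By Lemma 1, $K$ spans $\mathcal F_n$. By Proposition 1, the test functions in the hyperplane $\{F=0\}$ span that hyperplane.

For the last claim, take $g$ and $T$ as above, and let $L$ be a nonzero defining form of $K$. If $L(g)=0$, then $L=cF$ by Proposition 1, with $c=L(r_T)>0$. If instead $L(g)>0$ for every such $L$, then $g-\varepsilon r_T\in K$ for small $\varepsilon>0$. This is impossible, because $F(g-\varepsilon r_T)<0$. ∎

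*Remark (The size of $\Delta$).* The family $\mathcal S$ also shows which choices of subsets give the same member of $\Delta$.

- In Case A, its only member is $\{i\}$.
- In Case B, its only two-element member is $\{i,j\}$, and $\mu$ is the set of elements lying in no member.
- In Case C, $\beta$ is the set of elements lying in no member. The two-element members form two disjoint complete bipartite graphs, with sides $\delta_1,\delta_2$ and $\delta_3,\delta_4$. Only for the second graph does an edge remain in $\mathcal S$ when a vertex of the other graph is added to it.

So the only repetitions come from the symmetries $i\leftrightarrow j$, $\delta_1\leftrightarrow\delta_2$ and $\delta_3\leftrightarrow\delta_4$. In $\Delta_0$, each element lies in one of five sets or in none, and four of those sets must be nonempty. Inclusion–exclusion recovers the count in [5]:

$$|\Delta|=n+\binom n2 2^{n-2}+\frac{6^n-4\cdot5^n+6\cdot4^n-4\cdot3^n+2^n}{4}.$$

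## V. Conclusion

The minimality theorem of Guillé, Chan and Grant follows, for all $n$ at once, from the four patterns (4) and the identities (1) and (2). The proof gives an explicit function separating each member of $\Delta$ from all other Ingleton inequalities. It also shows that adding finitely many valid linear rank inequalities, such as those of [9], [10], cannot make a member of $\Delta$ redundant unless a positive multiple of that member is among them.
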